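# EXACT FIXED POINTS OF DIAGONAL EXPECTATION PROPAGATION: EQUALIZATION AND BAYES OPTIMALITY BEYOND LEADING ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study diagonal Expectation Propagation (EP) for linear models with $n$ unknowns, a bounded separable prior and right-orthogonally invariant (ROI) sensing. At every noise level, each stable solution of the scalar state-evolution equation yields an exact EP fixed point. Its likelihood-site precisions agree to within $n^{-1/2+\epsilon}$, and no hypothesis on the site precisions is needed. Suppose also that the solution is unique and that the state-evolution map has slope below one to its right. Then the unnormalized squared distance between the EP mean and the exact posterior mean is $O(n^{-1+\epsilon})$ in expectation. Hence the per-coordinate error of EP exceeds the finite-$n$ Bayes MMSE by $O(n^{-2+\epsilon})$. Posterior marginals are recovered at the same rate. The result covers finite constellations at arbitrarily high signal-to-noise ratio, above an explicit sampling ratio.

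**Index Terms:** Expectation Propagation, adaptive TAP equations, Bayes MMSE, stochastic localization, right-orthogonally invariant matrices

## 1. INTRODUCTION

Diagonal EP [1], known in statistical physics as the adaptive TAP method [2], approximates a posterior by matching one mean and one variance per coordinate. Its scalar-variance version, VAMP/OAMP, obeys a rigorous state evolution under ROI sensing [3–5]. Çakmak and Opper [6] related the two versions under freeness hypotheses, and [8] treats finite-time dynamics for Gaussian variance profiles.

Our starting point is the main theorem of Xiao, Chen and Slock [7]. It states that a diagonal-EP fixed point has equalized likelihood-site precisions and asymptotically attains the MMSE of a scalar channel. It assumes a fixed point whose prior-site precisions are positive and bounded, and its proof treats those precisions as independent of the matrix. We do not use its results. Li, Fan, Sen and Wu [9] proved the MMSE formula and the TAP equations for ROI designs at high temperature. Celentano, Fan, Lin and Mei [10] constructed a TAP minimizer near the posterior marginals for Gaussian designs. In [9, 10] the total squared error is $o(n)$.

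We reduce this error to $n^{-1+\epsilon}$ under an explicit scalar condition. The proof has three parts:

1. a local stability analysis that constructs exact fixed points (Theorem 1);
2. entrywise resolvent bounds for precisions that depend on the data (Proposition 2);
3. an interpolation to a model in which EP is exact (Theorem 2).

Finer TAP estimates are known in other models. Liu and Yu [11] treat linear models with a spherical prior. For spherical spin glasses, Huang, Montanari and Pham obtain squared error $O(1)$ for the TAP mean and $o(1)$ after a correction [12]; see also [13]. We are not aware of an earlier vanishing bound on the unnormalized error for a discrete prior in the proportional linear model.

Several ideas are borrowed. Local convexity near message-passing iterates appears in [10, 17]. The interpolation is a form of stochastic localization [18, 19], ending at a product measure as in [20]. TAP solutions are followed along it by Itô calculus in [14, 15] for the Sherrington–Kirkpatrick model. The role of third cumulants in the EP error appears in the expansion of [16].

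## 2. SYSTEM MODEL AND EXPECTATION PROPAGATION

We observe

$$y=Ax+w,\qquad A\in\mathbb R^{n_0\times n},\quad w\sim\mathcal N(0,\sigma^2I).\tag{1}$$

The $x_i$ are i.i.d. from a law $p_0$ on $[-K,K]$ that is not a point mass. The pair $J=A^\top A/\sigma^2$, $b=A^\top y/\sigma^2$ is sufficient for $x$.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and a dot denotes a first-order variation. Constants $C,c>0$ do not depend on $n$. We write $\xi\prec a_n$ if, for all $\epsilon,D>0$ and large $n$, $\mathbb P(|\xi|>n^\epsilon a_n)\le n^{-D}$, uniformly over any indices.

On the prior side, the scalar posterior is the probability measure

$$p_{h,\gamma}(dx)=e^{hx-\gamma x^2/2-\psi(h,\gamma)}p_0(dx).\tag{2}$$

Its first four cumulants $m,v,\kappa_3,\kappa_4$ and their derivatives are bounded uniformly in $(h,\gamma)$. Given $u=(h,\gamma)\in\mathbb R^{2n}$, we evaluate them coordinatewise. Let $\Gamma,V,K_3,K_4$ be the diagonal matrices of $\gamma,v,\kappa_3,\kappa_4$. On the likelihood side, put

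$$W=J-\Gamma,\qquad H=I+V^{1/2}WV^{1/2},\qquad T=W(I+VW)^{-1},\tag{3}$$

$$B=I-TV,\quad \Sigma=V-VTV,\quad S=T\circ T,\quad \Psi=\tfrac12(K_3TK_3-K_4).\tag{4}$$

Then $T$ is symmetric, $B=(I+WV)^{-1}$ and $\Sigma=(V^{-1}+W)^{-1}$.

**Definition 1 (EP fixed point).** *The vector $u$ is a diagonal-EP fixed point if $H$ is positive definite and*

$$\Phi(u):=\big(h-b+Wm,\ -\operatorname{diag}T\big)=0.\tag{5}$$

This is the usual definition. The likelihood site has natural parameters $(h,\Gamma)$, so $\Gamma$ is the matrix $\Gamma_2$ of [7]. The prior site has parameters $(V^{-1}m-h,\,V^{-1}-\Gamma)$. Equation (5) says that the likelihood-side Gaussian, whose covariance is $\Sigma$, has means $m_i$ and variances $v_i$.

For later use, set $\xi=\dot h-m\circ\dot\gamma$. Differentiation gives

$$\dot m=V\xi-\tfrac12K_3\dot\gamma,\qquad \dot v+V^2\dot\gamma=K_3\xi-\tfrac12K_4\dot\gamma,\tag{6}$$

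$$\dot T=-T\dot VT+B(\dot J-\dot\Gamma)B^\top.\tag{7}$$

For fixed $(J,b)$, the equation $D\Phi\,\dot u=(f_1,f_2)$ is therefore equivalent to

$$\xi=Bf_1+\tfrac12TK_3\dot\gamma,\qquad \big(I+S\Psi-2\operatorname{diag}(v_iT_{ii})\big)\dot\gamma=f_2-SK_3Bf_1.\tag{8}$$

## 3. ASSUMPTIONS AND HAAR CONCENTRATION

**Assumption 1 (ROI sensing).** *We have $n_0/n\to\delta\in(0,1)$, and $A,x,w$ are independent. Moreover $J=O^\top\Lambda O$ with $O$ Haar distributed. The diagonal matrix $\Lambda$ is deterministic with entries in $[0,L]$, and its empirical law converges to some $\mu$ that is not concentrated at zero.*

We may take $O\in SO(n)$ and write $b=Jx+O^\top\Lambda^{1/2}z$ with $z$ standard Gaussian.

Let $\operatorname{mmse}(\gamma)=\mathbb E\,v(\gamma X+\sqrt\gamma Z,\gamma)$, where $X\sim p_0$ and $Z\sim\mathcal N(0,1)$. Its derivative is $-\mathbb Ev^2$ [26]. Let $G_j(a)=\int(a+\lambda)^{-j}d\mu$. Since $\mu$ has an atom at zero, each $M>0$ equals $G_1(a)$ for exactly one $a>0$. Define

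$$R(M)=\frac1M-a=\frac1M\int\frac{\lambda\,d\mu}{a+\lambda}\in(0,L],\qquad \Theta(\gamma)=R(\operatorname{mmse}(\gamma)).\tag{9}$$

With $\varpi(M)=1-M^2/G_2(a)\ge0$ we have $R'=-\varpi/M^2$. Thus

$$\Theta'(\gamma)=\varpi(M)\,\mathbb Ev^2/M^2,\qquad M=\operatorname{mmse}(\gamma).\tag{10}$$

A *solution* is a point $\gamma_*$ with $\Theta(\gamma_*)=\gamma_*$. It is *stable* if $\Theta'(\gamma_*)<1$.

We shall need a family of models. Write $J_0$ for the original matrix. *Model $t$* is obtained by taking

$$J=J_t:=J_0+t\Delta,\qquad \Delta=LI-J_0,\tag{11}$$

and changing $\Lambda,\mu,b,R,\Theta$ accordingly, with $a>-tL$. Sections 4–7 apply to any model $t\in[0,1)$ with a stable solution $\gamma_*$. Their constants depend only on $p_0$, $L$ and positive lower bounds for $\gamma_*$ and $1-\Theta'(\gamma_*)$.

**Lemma 1 (Concentration).** *(a) Give $SO(n)$ the Frobenius metric. For Lipschitz $f$ and $p\ge2$,*
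$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/n}\,\|\nabla f\|_{L^p}.$$
*The $\varrho$-neighborhood of a set of measure at least $1/2$ has measure at least $1-Ce^{-cn\varrho^2}$.*

*(b) Let $h^0=\gamma_*x+\sqrt{\gamma_*}z^0$, with $z^0$ an independent standard Gaussian vector. Give $\omega=(J_0,b,h^0)$ the norm $\sqrt n\|J_0\|_F+\|b\|+\|h^0\|$. Every 1-Lipschitz $f$ satisfies*
$$\mathbb P(|f(\omega)-\operatorname{med}f|>\varrho)\le Ce^{-c\varrho^2}+Ce^{-cn}.$$

*Proof.* Part (a) follows from the log-Sobolev inequality on $SO(n)$, whose constant is $C/n$ [21], and the resulting moment bounds [22].

For (b), add independent $\mathcal N(0,1/(2L))$ noise to each $x_i$ to form $x'$. A compactly supported law on $\mathbb R$ convolved with a Gaussian satisfies a log-Sobolev inequality [23], so $x'$ satisfies one with a constant independent of $n$. Let $c_i=(\lambda_i,\gamma_*)^\top$. We can generate $((Ob)_i,(Oh^0)_i)$ as $c_i(Ox')_i$ plus independent Gaussian noise of covariance $\operatorname{diag}(c_i)-c_ic_i^\top/(2L)\succeq0$.

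Thus $\omega$ is a function of $\sqrt nO$, $x'$ and a standard Gaussian vector. This function is $C$-Lipschitz where both vectors have norm at most $C\sqrt n$, an event of probability $1-Ce^{-cn}$. Tensorization and Lipschitz extension finish the proof. □

**Lemma 2 (Centered Haar resolvent).** *Let $O'$ be Haar on a component of $O(n')$. Let $D',L'$ be deterministic, symmetric and traceless, with norms at most $C_1$. Put $\varsigma^2=\operatorname{tr}D'^2/n'$ and $\nu^2=\operatorname{tr}L'^2/n'$. Suppose that $\nu\varsigma\le\rho_0<1$ and that $L'$ has an eigenvalue of multiplicity at least $cn'$. Set*
$$\mathcal O'=\begin{pmatrix}0&O'^\top\\O'&0\end{pmatrix},\qquad \mathcal D'=\begin{pmatrix}D'&0\\0&L'\end{pmatrix},\qquad \mathcal G=(\mathcal O'-\mathcal D')^{-1}.$$
*Then $\|\mathcal G\|\le C(C_1,\rho_0)$ with probability tending to one. For deterministic unit vectors, $f^\top\mathcal Gf'=o_p(1)$. Also $\mathcal G_{11}f$ can be coupled within distance $o_p(1)$ to a vector with i.i.d. $\mathcal N\big(0,\nu^2/(n'(1-\nu^2\varsigma^2))\big)$ entries.*

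*Proof.* For free centered elements $d,l$ with these norms and variances, the Haagerup inequality for free products [24] gives
$$\|(dl)^j\|\le(4j+1)C_1^2\rho_0^{j-1}.$$
By [25, Sec. 4.2], the norm of a fixed polynomial in a GOE matrix and bounded deterministic matrices is almost surely at most that of its free counterpart plus $o(1)$.

Up to a multiple of $I$, the matrix $O'^\top L'O'$ has the law of $Y(Y^\top Y)^{-1/2}L''(Y^\top Y)^{-1/2}Y^\top$. Here $L''$ is deterministic and $Y$ is Gaussian with at most $(1-c)n'$ columns. After scaling, $Y$ is an off-diagonal block of a GOE matrix and $Y^\top Y$ has spectrum bounded away from zero. Polynomial approximation therefore transfers the displayed bound to $(D'O'^\top L'O')^j$ for each fixed $j$.

Choose $j$ so that this bound is below $1/2$. With probability tending to one, $\mathcal G=\sum_j\mathcal O'(\mathcal D'\mathcal O')^j$ then converges at a uniform geometric rate.

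For $f$ supported in one block, reveal the vectors $w_j=\mathcal O'(\mathcal D'\mathcal O')^jf$ in order. Suppose $w_j$ is within $o_p(1)$ of a fresh isotropic Gaussian vector in its block. By tracelessness, $\mathcal D'w_j$ has projection $o_p(1)$ on the span of all vectors revealed so far. Its image $w_{j+1}$ is then again fresh and Gaussian up to $o_p(1)$. The norms are multiplied alternately by $\nu$ and $\varsigma$. Summing the series gives both claims. □

## 4. RESOLVENT DECOMPOSITION

We first control $T$ near an approximate fixed point. Fix a stable $\gamma_*$ and put $M=\operatorname{mmse}(\gamma_*)$. Comparison with the best linear estimator gives $a:=1/M-\gamma_*\ge K^{-2}$. Let $\ell(\lambda)=1/(M(a+\lambda))-1$, which has mean zero under $\mu$. Define

$$\nu^2=\int\ell^2d\mu,\quad \varsigma^2=\frac{\mathbb Ev^2}{M^2}-1,\quad \rho=\nu\varsigma,\quad s=\frac{\nu^2}{M^2(1-\rho^2)},\quad \bar\kappa=\mathbb E\kappa_4.\tag{12}$$

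By (10), $1-\rho^2=(1+\nu^2)(1-\Theta'(\gamma_*))>0$.

Starting from $h^0$, run the stationary VAMP recursion

$$g^j=m(h^j,\gamma_*)/M-h^j,\qquad h^{j+1}=M^{-1}(J+aI)^{-1}(b+g^j)-g^j.\tag{13}$$

The errors $p^j=h^j-\gamma_*x$ and $q^j=g^j-ax$ satisfy

$$q^j=\frac{m(h^j,\gamma_*)-x}{M}-p^j,\qquad Op^{j+1}=\ell(\Lambda)Oq^j+(I+\ell(\Lambda))\Lambda^{1/2}z.\tag{14}$$

We use the state evolution of [9, Thm. 2.4 and Cor. 2.5], which needs no high-temperature condition. For fixed $k$, the following empirical laws converge almost surely in $W_2$.

* The rows of $(x,p^1,\dots,p^k,q^0,\dots,q^k)$ converge to $(X,P_1,\dots,P_k,Q_0,\dots,Q_k)$. The $P_j$ are jointly Gaussian, centered and independent of $X$. We have $\mathbb EP_j^2=\gamma_*$, $\mathbb EQ_j^2=a$ and $\mathbb EP_iQ_j=0$. Both Gram matrices are nonsingular.
* The rows of $(\operatorname{diag}\Lambda,z,Oq^0,\dots,Oq^k)$ converge to independent $\lambda\sim\mu$, $Z\sim\mathcal N(0,1)$ and a centered Gaussian vector $(\tilde Q_j)$ with the Gram matrix of $(Q_j)$.

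In [9] the extreme eigenvalues converge to the edges of $\operatorname{supp}\mu$. Clipping $\Lambda$ to those edges changes each iterate by $o(\sqrt n)$, by induction and uniform integrability, so this is no restriction.

The derivative of $Q_j$ in $P_j$ is $v/M-1$. Expansion in Hermite polynomials gives $\mathbb E(Q_j-Q_{j-1})^2\le\varsigma^2\,\mathbb E(P_j-P_{j-1})^2$. By (14), $\mathbb E(P_{j+1}-P_j)^2=\nu^2\,\mathbb E(Q_j-Q_{j-1})^2$. Hence, for large $n$,

$$\|h^{k+1}-h^k\|+\|h^k-b+(J-\gamma_*I)m(h^k,\gamma_*)\|\le(C\rho^{k-1}+o(1))\sqrt n,\tag{15}$$

because the second vector equals $-M(J+aI)(h^{k+1}-h^k)$.

**Proposition 1 (Local resolvent bounds).** *We have $1+s\bar\kappa>0$, and there is $c_0>0$ with the following property. For every $\epsilon>0$ there are $r>0$ and $k_0$ such that, for each fixed $k\ge k_0$, the bounds below hold with probability tending to one. They hold for $\Gamma=\gamma_*I$, simultaneously for all $v\in[0,K^2]^n$ with $\|v-v(h^k,\gamma_*)\|\le r\sqrt n$.*

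*(a) $H\succeq c_0I$.*

*(b) $|T_{ii}|\le\epsilon$ and $\|f\circ Te_i\|\le\epsilon$, for all $i$ and all $f$ with $\|f\|_\infty\le1$ and $\|f\|\le r\sqrt n$.*

*(c) $\|S-s\mathbf 1\mathbf 1^\top/n\|\le\epsilon$.*

*(d) $|\kappa^\top T\kappa/n-s\bar\kappa^2/(1+s\bar\kappa)|\le\epsilon$, where $\kappa=\kappa_3(h^k,\gamma_*)$.*

*Proof.* **Conditioning.** Let $U$ be an orthonormal basis of the span of $q^0,\dots,q^{k-1},p^1,\dots,p^k$, and let $\tilde U=OU$. Condition on $x,z,z^0$, these vectors and their images under $O$. Then $O=\tilde UU^\top+\tilde U_\perp O'U_\perp^\top$ with $O'$ Haar on a component of $O(n-2k)$ [3, 5]. By state evolution, $\max_i\|U^\top e_i\|\to0$.

First fix one $v$, chosen independently of $O'$. We write $\approx$ for equality up to an error of norm $\epsilon_1+o_p(1)$, uniformly in this choice, where $\epsilon_1\to0$ as $(r,k)\to(0,\infty)$.

Put $D=V/M-I$ and $N=\ell(J)$. Form $\mathcal O,\mathcal D$ from $O,D,\ell(\Lambda)$ as in Lemma 2. Since $MW=-N(I+N)^{-1}$,

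$$I+VW=(I-DN)(I+N)^{-1},\qquad -MT=N(I-DN)^{-1}=[(\mathcal O-\mathcal D)^{-1}]_{11}.\tag{16}$$

Let $\mathcal U=\operatorname{diag}(U,\tilde U)$. Let $\mathcal G$ be the inverse of the compression of $\mathcal O-\mathcal D$ to $\mathcal U^\perp$, extended by zero. Centering the two compressed blocks of $\mathcal D$ changes them by $O(r)+o(1)$ in norm, so Lemma 2 applies up to $\approx$. Block inversion gives

$$(\mathcal O-\mathcal D)^{-1}=\mathcal G+(I+\mathcal G\mathcal D)\,\mathcal U\mathcal S^{-1}\mathcal U^\top(I+\mathcal D\mathcal G),\tag{17}$$

$$\mathcal S=\mathcal U^\top(\mathcal O-\mathcal D-\mathcal D\mathcal G\mathcal D)\,\mathcal U\approx\begin{pmatrix}-D_U&I\\I&-N_U\end{pmatrix},$$

where $D_U=U^\top DU$ and $N_U=U^\top NU$.

**The finite block.** Split the range of $U$ into three asymptotically orthogonal spaces:

* $\mathsf Q$, the orthogonal complement of $q^{k-1}$ in the span of the $q^j$;
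* $\mathsf E$, the span of $q^{k-1}$ and $p^k$;
* $\mathsf P$, the orthogonal complement of $p^k$ in the span of the $p^j$.

In the limit, $O\mathsf Q$ is centered Gaussian and independent of $\lambda$ and $O\mathsf E$. Likewise $\mathsf P$ is centered Gaussian and independent of $(X,P_k)$, and $Q_{k-1}\approx Q_k$ in $L^2$. Therefore

$$N_{\mathsf{QQ}},\,N_{\mathsf{QE}},\,D_{\mathsf{PP}},\,D_{\mathsf{PE}}\approx0,\qquad \|N_{\mathsf{PQ}}\|\le\nu,\quad\|D_{\mathsf{QP}}\|\le\varsigma,\tag{18}$$

with the inequalities also holding up to $\approx$. Here we replaced $v$ by $v(h^k,\gamma_*)$ when $D$ acts on $\mathsf E\oplus\mathsf P$. This is allowed uniformly in $k$, because the normalized limit variables in that space have uniformly bounded fourth moments.

By (18), $D_UN_U$ is approximately block upper triangular in the order $(\mathsf Q,\mathsf E,\mathsf P)$. Its outer diagonal blocks have norm at most $\rho$, and its middle block is $D_{\mathsf{EE}}N_{\mathsf{EE}}$.

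Use the basis $F_1=M(P_k+Q_{k-1})$, $F_2=M(aP_k-\gamma_*Q_{k-1})$ of $\mathsf E$. It is orthogonal, with squared norms $M$ and $a\gamma_*M$. By (14), its images under $O$ are
$$\frac{\tilde Q_{k-1}+\sqrt\lambda Z}{a+\lambda},\qquad \frac{a\sqrt\lambda Z-\lambda\tilde Q_{k-1}}{a+\lambda}.$$
Given $\lambda$, these are uncorrelated, with variances $1/(a+\lambda)$ and $a\lambda/(a+\lambda)$.

On the signal side, $F_1\approx m-X$ and $F_2\approx h-\gamma_*m$, where $h=\gamma_*X+P_k$. The first is orthogonal to all functions of $h$. For the second, Gaussian integration by parts gives $\mathbb E[(h-\gamma_*m)f(h)]=\gamma_*\mathbb Ef'(h)$. Take $f=\kappa_3$, and then $f=v\cdot(h-\gamma_*m)$. We obtain $N_{\mathsf{EE}}\approx\operatorname{diag}(\nu^2,n_2)$ and $D_{\mathsf{EE}}\approx\operatorname{diag}(\varsigma^2,d_2)$, where

$$n_2=-\frac{a\nu^2}{\gamma_*},\qquad d_2=\frac{\gamma_*(\bar\kappa-M^2\varsigma^2)}{aM^2}.\tag{19}$$

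These numbers are weighted averages of $\ell$ and of $v/M-1$. Thus $-L/(a+L)\le n_2\le0$ and $d_2\ge-1$, so
$$(1-\rho^2)(1+s\bar\kappa)=1-d_2n_2\ge a/(a+L).$$
It follows that $I-D_UN_U$, and hence $\mathcal S$, has an inverse bounded independently of $k$.

**The four bounds for one $v$.** The same argument applies to $\zeta D$ for $\zeta$ in a fine grid of $[0,1]$, and hence for all $\zeta\in[0,1]$. By (16), the eigenvalues of $H$ stay bounded away from zero along $V_\zeta=M(I+\zeta D)$. At $\zeta=0$ we have $H=(I+N)^{-1}$, which is positive definite. This proves (a).

The vector $\kappa$ is asymptotically orthogonal to $\mathsf P$ and $F_1$, and $\mathbb E\kappa_3F_2\approx\gamma_*\bar\kappa$. By (17) and (18),
$$\frac{\kappa^\top T\kappa}{n}\approx-\frac{\kappa^\top UN_U(I-D_UN_U)^{-1}U^\top\kappa}{nM}\approx-\frac{\gamma_*\bar\kappa^2}{aM^2}\,\frac{n_2}{1-d_2n_2},$$
which is (d).

By (17) and Lemma 2, $Te_i\approx\sqrt{s/n}\,g$ for a standard Gaussian vector $g$. This gives (b) for each $i$. On the set where (a) holds, $T$ is $C$-Lipschitz in $O'$. Lipschitz extension and Lemma 1(a) then give (b) for all $i$ at once. In the same way, for any fixed bounded $f$, we have $(Sf)_i\approx s\sum_jf_j/n$ for all $i$.

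For (c), fix a large $R_1$ before choosing $r$ and $k$. If $\|f\|_\infty,\|f'\|_\infty\le R_1$, then $f^\top Sf'/n$ is $CR_1^2n^{-1/2}$-Lipschitz in $O'$. It therefore concentrates with probability $1-Ce^{-cn^2}$. A net of size $e^{Cn}$ proves the bilinear form of (c) for all vectors of norm at most one with entries at most $R_1/\sqrt n$.

The larger entries of a unit vector occupy a set $\mathcal I$ of at most $n/R_1^2$ indices. By the Schur test, the corresponding columns of $S$ have squared operator norm at most $C\max_i\sum_{j\in\mathcal I}T_{ij}^2$. The argument for (b) makes this small for large $R_1$. The same columns of $s\mathbf 1\mathbf 1^\top/n$ have norm at most $s/R_1$. This proves (c).

**Uniformity in $v$.** The four bounds survive, with slightly worse constants, if $O'$ moves by a small $\epsilon_2$ in Frobenius norm and $v$ moves by $\epsilon_2^2$ in maximum norm. By Lemma 1(a), they fail on any one such cell of vectors $v$ with probability at most $Ce^{-c\epsilon_2^2n}$. At most $r^2n/\epsilon_2^4$ entries of $v-v(h^k,\gamma_*)$ exceed $\epsilon_2^2$. For small $r$, at most $e^{c\epsilon_2^2n/2}$ cells therefore suffice. A union bound completes the proof. □

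## 5. EXACT FIXED POINTS AND AWGN DECOUPLING

Proposition 1 lets us correct the VAMP iterate to an exact solution of (5). Write $\bar u=(h^k,\gamma_*\mathbf 1)$ and $\theta=\gamma-\gamma_*\mathbf 1$.

**Lemma 3 (Local inversion).** *There are $r_0,r_1,r_2,C_0>0$ such that, for each fixed large $k$, the following holds with probability tending to one. Let*
$$\mathcal B=\{u:\ \|u-\bar u\|\le r_1\sqrt n,\ \|\theta\|_\infty\le r_0\}.$$
*Replace $(J,b)$ in $\Phi$ by any $(J',b')$ with $J'$ symmetric and $\|J'-J\|+\|b'-b\|/\sqrt n\le r_2$. Then:*

*(a) On $\mathcal B$, we have $H\succeq c_0I/2$ and $\|D\Phi^{-1}\|\le C_0$.*

*(b) $\Phi$ has exactly one zero $\hat u$ in $\mathcal B$. Both $\|\hat u-\bar u\|$ and $\|\Phi(\bar u)\|$ are at most $r_1\sqrt n/10$, and $\|\hat\theta\|_\infty\le r_0/2$.*

*(c) If $u\in\mathcal B$ and $\theta=0$, then $\|u-\hat u\|\le C_0\|\Phi(u)\|$.*

*Proof.* Choose $r_0$ small, then $\epsilon\ll r_0$. Choose $r,r_2\le\epsilon$ so that Proposition 1 applies to $v(u)$ on
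$$\mathcal B^+=\{\|u-\bar u\|\le r\sqrt n,\ \|\theta\|_\infty\le r_0\}.$$
Replacing $(J,\gamma_*I)$ by $(J',\Gamma)$ changes $H,T,S$ by $O(r_0)$ in norm. The matrix in (8) is thus within $O(r_0)$ of $I+s\mathbf 1\mathbf 1^\top\Psi/n$. By Proposition 1(d),
$$1+\frac sn\mathbf 1^\top\Psi\mathbf 1=\frac12+\frac1{2(1+s\bar\kappa)}+O(r_0)\ge\frac13 .$$
The Sherman–Morrison formula proves (a) on all of $\mathcal B^+$.

Let $T^*,B^*$ use the same $J'$ and $v$, but $\Gamma=\gamma_*I$. Then $T-T^*=-B\operatorname{diag}(\theta)B^{*\top}$, so
$$T_{ii}=T^*_{ii}-\theta_i(1-v_iT_{ii})(1-v_iT^*_{ii})-\sum_{j\ne i}T_{ij}v_j^2\theta_jT^*_{ij}.$$
By Proposition 1(b), the first and last terms are $O(\epsilon)$. Hence, on $\mathcal B^+$,

$$|\theta_i|\le2|T_{ii}|+C_2\epsilon,\qquad |T_{ii}|\le2|\theta_i|+C_2\epsilon.\tag{20}$$

All zeros in $\mathcal B$ therefore lie in the convex set $\mathcal B^-=\mathcal B\cap\{\|\theta\|_\infty\le C_2\epsilon\}$.

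Take $r_1\ll r$. By (15) and Proposition 1(b) with a smaller tolerance, $\|\Phi(\bar u)\|/\sqrt n$ is as small as we wish for large $k$ and small $r_2$. Also $\Phi$ is $C$-Lipschitz on $\mathcal B^+$.

From $u(0)\in\mathcal B^-$, solve $du/d\tau=-D\Phi(u)^{-1}\Phi(u(0))$. Then $\Phi(u(\tau))=(1-\tau)\Phi(u(0))$. For $\tau\le1$ the path has length at most $C_0\|\Phi(u(0))\|$, and (20) keeps $\|\theta\|_\infty\le C\epsilon$. It therefore stays inside $\mathcal B^+$ and ends at a zero.

The endpoint depends continuously on $u(0)$, and zeros are isolated. So the endpoint is constant on $\mathcal B^-$. Since the flow fixes every zero, (b) and (c) follow. □

Fix such a $k$. Let $\Omega_0$ be the set of realizations $\omega$ with $\|b\|+\|h^0\|\le C\sqrt n$ for which Lemma 3 holds. Let $\Omega$ be its open $2r_3\sqrt n$-neighborhood in the norm of Lemma 1(b).

The vector $\bar u$ is a Lipschitz function of $\omega$ on $\Omega$. For small $r_3$, all points of $\Omega_0$ within $2r_3\sqrt n$ of a given $\omega\in\Omega$ therefore yield the same zero $\hat u(\omega)$. This function is smooth and permutation equivariant. Set $\hat u=0$ outside $\Omega$.

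By Lemma 1(b), $\operatorname{dist}(\omega,\Omega_0)\le r_3\sqrt n/2$ with probability $1-Ce^{-cn}$. We also fix a $C/\sqrt n$-Lipschitz cutoff $\chi$, supported in $\Omega$, which equals one within distance $r_3\sqrt n$ of $\Omega_0$.

**Theorem 1 (Existence and AWGN decoupling).** *Under Assumption 1, let $\gamma_*$ be any stable solution. With probability at least $1-Ce^{-cn}$, $\hat u$ is an exact diagonal-EP fixed point. No other fixed point with $\|\theta\|_\infty\le r_0$ lies within distance $r_1\sqrt n/2$ of it.*

*The empirical law of $(x_i,\hat h_i,\hat\gamma_i)$ converges in probability, in $W_2$, to that of $(X,\gamma_*X+\sqrt{\gamma_*}Z,\gamma_*)$. In particular, $\|\hat m-x\|^2/n\to\operatorname{mmse}(\gamma_*)$ in probability.*

*Proof.* Only the limits remain. If $k$ was chosen large, (15) puts $u^j=(h^j,\gamma_*\mathbf 1)$ in $\mathcal B$ for each fixed $j\ge k$ and large $n$. By (15) and Proposition 1(b), $\|\Phi(u^j)\|/\sqrt n\to0$ in probability as $n\to\infty$ and then $j\to\infty$. Lemma 3(c) transfers the state evolution of $u^j$ to $\hat u$. □

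## 6. LIKELIHOOD-SITE EQUALIZATION

We next obtain entrywise bounds at $\hat u$, whose parameters depend on the matrix. There are only $O(n)$ parameters, so the matrix can be compared with a nearby one that is typical for those parameters.

A *word* is a product of at most seven factors from $\{T,J_0,V,K_3,K_4\}$, including the empty product. The letters $Y,Y_1,Y_2$ denote words. The letter $P$ denotes the off-diagonal part of $T\circ Y_3$ for some word $Y_3$.

Regard words as functions of $J_0$ and of $\pi=(\sqrt v,\gamma,\kappa_3,\kappa_4)$, which ranges over a bounded cube in $\mathbb R^{4n}$. Extend $T$ to all such arguments by
$$T=W-WV^{1/2}f(H)V^{1/2}W,\qquad f(\lambda)=1/\max(\lambda,c_0/2).$$
This agrees with (3) at $\hat u$. All words are then bounded in operator norm and Lipschitz in Frobenius norm.

**Lemma 4 (A nearby typical matrix).** *Fix $\epsilon>0$. With probability at least $1-Ce^{-n}$, for every $\pi$ there is $J_0'$ with $\|J_0-J_0'\|_F\le C\sqrt{\log n}$ such that the words at $(J_0',\pi)$ satisfy*

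$$\max_{j\ne i}|Y'_{ji}|+\|P'Y'e_i\|+\sqrt n\,|(Y_1'P'Y_2')_{ii}|\le n^{-1/2+\epsilon}\quad\text{for all }i.\tag{21}$$

*Proof.* First fix $\pi$. Conjugating $J_0$ by a diagonal sign matrix preserves its law, conjugates each word and leaves $P$ unchanged. We apply Lemma 1(a) three times.

For $j\ne i$, the entry $Y_{ji}$ has mean zero and bounded gradient, so $Y_{ji}\prec n^{-1/2}$. Consequently the rows and columns of $P$ have norm $\prec n^{-1/2}$. Also $\|\dot P\|_F\prec n^{-1/2}$, uniformly over unit variations of $O$.

By sign symmetry, $(PY)_{ji}$ has mean $\mathbb EP_{ji}Y_{ii}\prec n^{-1}$. Its gradient is $\prec n^{-1/2}$. Hence $(PY)_{ji}\prec n^{-1}$.

Finally, $(Y_1PY_2)_{ii}$ has mean zero because $P$ has zero diagonal. Its variation is at most $C(\|PY_2e_i\|+\|P^\top Y_1^\top e_i\|+\|\dot P\|_F)\prec n^{-1/2}$. It is therefore $\prec n^{-1}$.

So for each $\pi$, the matrices $O$ satisfying (21) with half its right side have measure at least $1/2$. The $C\sqrt{\log n}$-neighborhood of this set misses measure at most $Ce^{-C'n\log n}$, where $C'$ can be made large. A union bound over an $n^{-3}$-net of the cube finishes the proof. □

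**Lemma 5 (From typical to uniform bounds).** *Let $f:\Omega\to[n^{-1/2},C]$ be locally Lipschitz, with $|\dot f|\le Cf$ for unit variations of $\omega$. Suppose that $\mathbb P(f\le n^{-1/2+\epsilon})\ge1/4$ for every $\epsilon>0$ and large $n$. Then $f\prec n^{-1/2}$.*

*Proof.* The function $\chi\log(\sqrt nf)$ is globally $C$-Lipschitz. By Lemma 1(b), its median is at most $\epsilon\log n+C$. It then exceeds $3\epsilon\log n$ with probability at most $Ce^{-c\epsilon^2\log^2n}$. □

**Proposition 2 (Delocalization and equalization).** *At $\hat u$,*

$$\max_{i\ne j}|Y_{ij}|+\max_i\|PYe_i\|+\|\operatorname{diag}(Y_1PY_2)\|\prec n^{-1/2},\tag{22}$$

*where the last norm is the Euclidean norm of the diagonal. Moreover, there are deterministic $\gamma_n\to\gamma_*$ with*

$$\max_i|\hat\gamma_i-\gamma_n|\prec n^{-1/2}.\tag{23}$$

*Proof.* A unit variation of $\omega$ has $\|\dot J_0\|_F\le n^{-1/2}$. By Lemma 3(a), it gives $\|\dot u\|\le C$. By (6) and (7),

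$$\dot Y=\sum Y_1ZY_2+E,\qquad \|Z\|_F\le C,\quad \|E\|_F\le Cn^{-1/2},\tag{24}$$

where the sum has boundedly many terms and each $Z$ is diagonal.

Let $\eta_i=n^{-1/2}+\max_{Y,\,j\ne i}|Y_{ji}|$. In $\sum_l(Y_1)_{jl}Z_{ll}(Y_2)_{li}$, separate the term $l=i$ and apply Cauchy–Schwarz to the rest. This gives $|\dot\eta_i|\le C\eta_i$.

Lemma 4, applied to the parameters of $\hat u$, gives $\|Y-Y'\|_F\le C\sqrt{\log n}$. So at least half of the indices have $\eta_i\le Cn^{-1/2+\epsilon}$. The law of $\omega$ is permutation invariant, so Lemma 5 applies. It yields $\eta:=\max_i\eta_i\prec n^{-1/2}$.

Next let $\zeta_i=\eta+\max_{P,Y}\|PYe_i\|$. We have $\|\dot P\|_F\le C\eta$. Also $ZY_2e_i$ is a bounded multiple of $e_i$ plus a vector of norm at most $C\eta$. Thus $|\dot\zeta_i|\le C\zeta_i$. Since $\sum_i\|PYe_i\|^2\le Cn\eta^2\prec1$, permutation invariance and Lemma 5 give $\zeta_i\prec n^{-1/2}$.

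The entrywise bounds imply $\|P-P'\|_F\prec n^{-1/2}$. Now write
$$Y_1PY_2=Y_1'P'Y_2'+(Y_1-Y_1')PY_2+Y_1'(P-P')Y_2+Y_1'P'(Y_2-Y_2').$$
The diagonal of the second term has norm at most $\|Y_1-Y_1'\|_F\max_i\|PY_2e_i\|\prec n^{-1/2}$. The fourth term is treated in the same way using (21). The first is covered by (21), and the third by the bound on $P-P'$. This proves (22).

Differentiating $T_{ii}=0$ gives $\dot\gamma_i=(B\dot JB^\top)_{ii}-(S(\dot v+V^2\dot\gamma))_i$, so $|\dot\gamma_i|\le C\eta$. Let $\gamma_n$ be a common median of the $\hat\gamma_i$. Lemma 5 applied to $\eta+(\hat\gamma_i-\gamma_n)_\pm$ proves (23). Theorem 1 gives $\gamma_n\to\gamma_*$. □

## 7. LINEAR-RESPONSE CONSISTENCY

For the exact posterior, the derivative of the mean in $b$ equals the covariance. We now show that the corresponding defect of EP has a small gradient.

Fix a measurable $\varphi$ with $|\varphi|\le1$, and multiply the $i$th prior by $e^{\alpha_i\varphi}$. The fixed point extends smoothly to small $\alpha\in\mathbb R^n$. The EP log-evidence is

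$$F=\sum_i\psi(h_i,\gamma_i;\alpha_i)+(b-h)^\top m-\tfrac12m^\top Wm-\tfrac12\log\det(I+VW).\tag{25}$$

At a fixed point, this expression is stationary in $h,\gamma,m,v$, regarded as independent variables. Hence $\nabla_bF=\hat m$ and $\nabla_\alpha F=\hat\varphi$, where $\hat\varphi_i=\int\varphi\,dp_{\hat h_i,\hat\gamma_i}$ at $\alpha=0$. Along (11), with $b$ fixed, $\partial_tF=-\frac12\hat m^\top\Delta\hat m-\frac12\operatorname{tr}\Delta\Sigma$. Thus

$$\partial_tF+\tfrac12\operatorname{tr}(\Delta\nabla_b^2F)+\tfrac12\hat m^\top\Delta\hat m=\mathcal R,\qquad \mathcal R:=\tfrac12\operatorname{tr}\Delta(\partial_b\hat m-\Sigma).\tag{26}$$

**Proposition 3 (Gradient of the defect).** *At $\alpha=0$, $\|\nabla_\alpha\mathcal R\|\prec n^{-1/2}$, uniformly in $\varphi$.*

*Proof.* Put $\mathcal M=(I+S\Psi)^{-1}$, which is bounded by Lemma 3. Put $\mathcal K=\mathcal MS=S\mathcal M^\top$. Solving (6) and (8) with $(f_1,f_2)=(\dot b,0)$ gives
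$$\partial_b\hat m-\Sigma=\tfrac12B^\top K_3\mathcal KK_3B.$$
So $4\mathcal R=\operatorname{tr}(\mathcal K\mathcal X)$, where $\mathcal X=K_3B\Delta B^\top K_3$ is a linear combination of words. Since $\dot{\mathcal K}=\mathcal M\dot S\mathcal M^\top-\mathcal K\dot\Psi\mathcal K$,

$$4\dot{\mathcal R}=\operatorname{tr}(\dot S\,\mathcal M^\top\mathcal X\mathcal M)+\operatorname{tr}(\dot{\mathcal X}\mathcal K)-\operatorname{tr}(\dot\Psi\,\mathcal K\mathcal X\mathcal K).\tag{27}$$

For a unit variation of $\alpha$, expansion (24) holds with $E=0$. By (22), $\|\dot S\|_F\prec n^{-1/2}$ and $\|\mathcal M-I\|_F\le C\|S\|_F\prec1$. The first trace in (27) therefore equals $\operatorname{tr}(\dot S\mathcal X)=2\operatorname{tr}(\dot T(T\circ\mathcal X))$, up to an error $\prec n^{-1/2}$.

Substitute $\mathcal K=S-S\Psi\mathcal MS$ and (24). Since $T$ has zero diagonal, every remaining term has one of the forms
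$$\operatorname{tr}(ZY_1PY_2)\qquad\text{or}\qquad\operatorname{tr}(ZY_1S\mathcal QSY_2),\quad\|\mathcal Q\|\le C.$$
The first is at most $C\|\operatorname{diag}(Y_1PY_2)\|$. The second is at most $C\sqrt n\max_{i,Y}\|SYe_i\|^2$. Both are $\prec n^{-1/2}$ by (22). □

## 8. MAIN THEOREM

We now integrate the defect along (11), which ends at a product posterior. This compares EP with the exact posterior at finite $n$.

**Theorem 2 (Bayes optimality beyond leading order).** *Under Assumption 1, suppose that*

$$\Theta(\gamma_*)=\gamma_*,\qquad \Theta'(\gamma)<1\quad\text{for all }\gamma\in[\gamma_*,L].\tag{28}$$

*Let $\hat u$ be the fixed point of Theorem 1, which satisfies (23). Fix $\epsilon>0$.*

*(i) For every measurable $\varphi$ with $|\varphi|\le1$,*

$$\sum_{i=1}^n\mathbb E\Big(\mathbb E[\varphi(x_i)\mid y,A,\hat u]-\int\varphi\,dp_{\hat h_i,\hat\gamma_i}\Big)^2\le C_\epsilon n^{-1+\epsilon}.\tag{29}$$

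*(ii) Suppose also that $\gamma_*$ is the only solution. After a change on an event of probability at most $Ce^{-cn}$, $\hat u$ is a function of $(y,A)$, and (29) holds with conditioning on $(y,A)$ alone. In particular,*

$$\mathbb E\big\|\hat m-\mathbb E[x\mid y,A]\big\|^2\le C_\epsilon n^{-1+\epsilon},\tag{30}$$

$$0\le\frac1n\mathbb E\|\hat m-x\|^2-\frac1n\mathbb E\big\|\mathbb E[x\mid y,A]-x\big\|^2\le C_\epsilon n^{-2+\epsilon}.\tag{31}$$

*Proof.* **The scalar path.** The derivative of $G_1^2/G_2$ in $a$ is $2G_1(G_1G_3-G_2^2)/G_2^2\ge0$. Hence $\varpi$ is nondecreasing in $M$. Model $t$ has
$$R_t(M)=(1-t)R((1-t)M)+tL,\qquad R_t'(M)=-\varpi((1-t)M)/M^2.$$
Therefore $\Theta_t'\le\Theta'$, $\Theta_t(\gamma_*)\ge\gamma_*$ and $\Theta_t(L)\le L$. By (28), $\Theta_t$ has a unique fixed point $\gamma_t$ in $[\gamma_*,L]$. It is continuous in $t$ and uniformly stable, with $\gamma_0=\gamma_*$ and $\gamma_1=L$. So $k,r_0,\dots,r_3$ can be chosen independently of $t$.

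**The path of fixed points.** Let $\beta_t$ be an independent Brownian motion in $\mathbb R^n$, and put
$$b_t=b+t\Delta x+\Delta^{1/2}\beta_t.$$
Then $(J_t,b_t,x)$ follows model $t$. Divide $[0,1]$ into intervals of a small fixed length $r_4$. Apply Section 5 at each left endpoint $t_j$, using the same $z^0$.

Let $\mathcal E$ be the event that each $\omega_{t_j}$ is within $r_3\sqrt n/2$ of its set $\Omega_0$, and that $\|b_t-b_{t_j}\|\le C\sqrt{r_4n}$ throughout each interval. It has probability $1-Ce^{-cn}$.

On $\mathcal E$, Lemma 3 gives a continuous zero $\hat u_t$ on each interval. For small $r_4$, the centers $\bar u$ of adjacent intervals are within $r_1\sqrt n/10$, by continuity of the $k$ steps of (13) in their inputs. Local uniqueness makes the zeros agree at shared endpoints. At $t=1$, the point $(b_1,L\mathbf 1)$ is a zero. It lies in the last set $\mathcal B$, because $\|\Phi(\bar u)\|\le r_1\sqrt n/10$ and $\gamma_t\to L$. Hence $\hat u_1=(b_1,L\mathbf 1)$.

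The proofs of (22) and Proposition 3 use only Lemma 1, permutation invariance, the bounds of Lemma 3 on $\Omega$, and $\mathbb P(\chi\ne1)\le Ce^{-cn}$. On the $j$th interval, these hold with the same constants for $J=J_t$ and $\omega=(J_0,b_t,h^0_{t_j})$. Thus Proposition 3 holds at $\hat u_t$ uniformly in $t$.

**A backward inequality.** On every sample path, continue $\hat u_0=\hat u$ by the implicit function theorem. Stop at the first time $\tau$ when $\|D\Phi^{-1}\|=2C_0$, or $\lambda_{\min}(H)=c_0/4$, or $t=1$. Set $\tau=0$ outside $\Omega$. The stopped process is adapted to $\mathcal F_t=\sigma(J_0,\hat u_0,(b_{t'})_{t'\le t})$, and $\tau=1$ on $\mathcal E$.

Before $\tau$, we have $\|\partial_b\hat\varphi\|\le C$ and $\|\nabla_\alpha\mathcal R\|\le Cn$. Locally $\hat u_t$ is a smooth function of $(t,b_t)$. Differentiate (26) in $\alpha$ and apply Itô's formula:
$$d\hat\varphi_t=\big[(\partial_b\hat\varphi)\,\Delta(x-\hat m_t)+\nabla_\alpha\mathcal R\big]dt+(\partial_b\hat\varphi)\,\Delta^{1/2}d\beta_t.$$

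Put $e_t^\varphi=\mathbb E[\varphi(x)\mid\mathcal F_t]-\hat\varphi_{t\wedge\tau}$ and $e_t=\mathbb E[x\mid\mathcal F_t]-\hat m_{t\wedge\tau}$. The process $\beta$ is independent of $(x,J_0,b,\hat u_0)$, so the stochastic integral has zero conditional mean. Consequently
$$e_t^\varphi=\mathbb E\Big[e_1^\varphi+\int_t^1\mathbf 1_{t'<\tau}\big((\partial_b\hat\varphi)\Delta e_{t'}+\nabla_\alpha\mathcal R\big)dt'\ \Big|\ \mathcal F_t\Big].$$
By Proposition 3,

$$\|e_t^\varphi\|_{L^2}\le\|e_1^\varphi\|_{L^2}+C\int_t^1\|e_{t'}\|_{L^2}\,dt'+C_\epsilon n^{-1/2+\epsilon/2}.\tag{32}$$

**The terminal value.** Suppose a random variable $\xi$ equals an $\mathcal A$-measurable $\xi'$ outside an event of probability $p$. Then

$$\mathbb E\big\|\mathbb E[\varphi(x)\mid\mathcal A,\xi]-\mathbb E[\varphi(x)\mid\mathcal A]\big\|^2\le4np.\tag{33}$$

Indeed, substituting $\xi'$ for $\xi$ in the first conditional expectation gives an $\mathcal A$-measurable approximation with at most this error. The second conditional expectation is the best such approximation.

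Take $\mathcal A=\sigma(J_0,(b_t)_{t\le1})$. Given $\mathcal A$, the posterior of $x$ is $\prod_ip_{b_{1,i},L}$. On $\mathcal E$, its marginals are exactly those of EP at time one. On $\mathcal E$, moreover, $\hat u_0$ is determined by $\mathcal A$, by continuing the zero $(b_1,L\mathbf 1)$ backward along the observed path. So (33) gives $\|e_1^\varphi\|_{L^2}\le Ce^{-cn}$.

Apply Grönwall's inequality to (32) with $\varphi(x)=x/K$. Then use (32) for general $\varphi$. Since $(J_0,b)$ is sufficient, the bound at $t=0$ is (29).

**Selection from the data.** Assume now that $\gamma_*$ is the only solution. Run VAMP from the prior mean with the deterministic precisions
$$\gamma^{(0)}=0,\qquad a_j=1/\operatorname{mmse}(\gamma^{(j)})-\gamma^{(j)},\qquad \gamma^{(j+1)}=1/G_1(a_j)-a_j.$$
Its $j$th estimate $\tilde m$ is a bounded function of $(J_0,b)$ and is Lipschitz on $\Omega$. Its normalized error tends to $\operatorname{mmse}(\gamma^{(j)})$ [3], [9, Thm. 2.1]. Both scalar updates are nondecreasing by Jensen's inequality, so $\gamma^{(j)}\uparrow\gamma_*$.

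By part (i), Theorem 1 and the orthogonality of conditional expectation,
$$n^{-1}\mathbb E\|\tilde m-\hat m\|^2\to\operatorname{mmse}(\gamma^{(j)})-\operatorname{mmse}(\gamma_*).$$
Let $\tilde u=(b-(J_0-\gamma_*I)\tilde m,\ \gamma_*\mathbf 1)$. By (5), $\|\tilde u-\hat u\|\le C\|\tilde m-\hat m\|+C\|\hat\theta\|$. For large fixed $j$, the median of $\|\tilde u-\hat u\|$ is therefore below $r_1\sqrt n/20$.

Lemma 1(b), applied to $\chi\|\tilde u-\hat u\|$, gives $\|\tilde u-\hat u\|\le r_1\sqrt n/10$ with probability $1-Ce^{-cn}$. On that event, $\hat u$ is the only fixed point within $r_1\sqrt n/4$ of $\tilde u$ that has $\|\theta\|_\infty\le r_0$. This rule uses only $(y,A)$.

Now (33) removes $\hat u$ from the conditioning in (29). Taking $\varphi(x)=x/K$ gives (30), and orthogonality gives (31). □

The hypotheses concern only the scalar map $\Theta$. They can be checked for discrete priors far from the high-temperature regime.

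**Corollary 1 (Discrete priors).** *Under Assumption 1, both parts of Theorem 2 hold in the following cases.*

*(a) The prior has finite support, $\delta>\delta_0:=\sup_\gamma\gamma\operatorname{mmse}(\gamma)$, the eigenvalues of $AA^\top$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\sigma$ is sufficiently small. Here $\delta_0<1$.*

*(b) The prior is uniform on $\{\pm1\}$, the limiting spectrum is that of a matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and $\sigma^2>\delta/4$.*

*Proof.* (a) Nearest-point decoding gives $\operatorname{mmse}(\gamma)\le Ce^{-c\gamma}$. Together with $\gamma\operatorname{mmse}(\gamma)<1$, this gives $\delta_0<1$.

Put $\lambda'=\lambda_-/\sigma^2$. Since $a\le1/M$, equation (9) gives $R(M)\ge\delta\lambda'/(1+\lambda'M)$. Every solution thus satisfies $\gamma\ge\lambda'(\delta-\delta_0)$. Next,
$$G_2-M^2\le\int\Big(\frac1{a+\lambda}-\frac1{a+L}\Big)^2d\mu\le G_2L^2M^2.$$
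So $\Theta'(\gamma)\le L^2K^2\operatorname{mmse}(\gamma)$, with $L=\lambda_+/\sigma^2$. For small $\sigma$, this is below one for all $\gamma\ge\lambda'(\delta-\delta_0)$. This proves (28) and uniqueness.

(b) Here $R(M)=\delta/(\sigma^2+M)$ and $v\le1$. Thus $\Theta'\le\delta M/(\sigma^2+M)^2\le\delta/(4\sigma^2)<1$ everywhere. □

Without a restriction on the site precisions, Bayes optimality cannot hold for every fixed point. Take the prior and spectrum of case (b) with $\delta=0.1$ and $\sigma^2=10^{-3}$. The bounds $1-\gamma\le\operatorname{mmse}(\gamma)\le e^{-\gamma/2}$ give solutions in $(0,0.2)$ and in $(50,100)$. Both are stable, because $\Theta'\le\Theta^2\operatorname{mmse}/\delta$. By Theorem 1, the same data then have two exact fixed points, with limiting errors at least $0.8$ and at most $e^{-25}$.

## 9. CONCLUSION

Under ROI sensing, every stable state-evolution solution gives an exact, equalized fixed point of diagonal EP. When that solution is unique and (28) holds, the fixed point matches the posterior mean with total squared error $O(n^{-1+\epsilon})$. We have not shown that this exponent is optimal or that the EP iteration converges to this point. Unbounded priors, the same accuracy without (28), and part (ii) of Theorem 2 when several solutions exist are not covered.

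## 10. REFERENCES

[1] T. P. Minka, "Expectation propagation for approximate Bayesian inference," in *Proc. UAI*, 2001.

[2] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, 2001.

[3] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[4] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[5] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, 2020.

[6] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," arXiv:1801.05411.

[7] F. Xiao, J. Chen, and D. Slock, "Fixed-point equalization in diagonal expectation propagation: Scalar decoupling and Bayes-MMSE optimality," EURECOM.

[8] F. Xiao and D. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531.

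[9] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024. Numbering follows arXiv:2212.10624.

[10] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442.

[11] J. Liu and Z. Yu, "TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models," arXiv:2609.20577.

[12] B. Huang, A. Montanari, and H. T. Pham, "Sampling from spherical spin glasses in total variation via algorithmic stochastic localization," arXiv:2404.15651.

[13] B. Huang, A. Montanari, and H. T. Pham, "Approximating the Gibbs measure of spherical spin glasses to within $o(N^{-1/2})$ in the replica symmetric phase," arXiv:2610.32649.

[14] E. Davies, H. Lee, J. S. Sandhu, and J. Shi, "Potential Hessian ascent III: Sampling the Sherrington–Kirkpatrick model at $\beta<1/2$," arXiv:2605.03718.

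[15] H. Lee, J. S. Sandhu, and J. Shi, "Potential Hessian ascent IV: Sampling the Sherrington–Kirkpatrick model at $\beta<1$," arXiv:2609.30590.

[16] M. Opper, U. Paquet, and O. Winther, "Perturbative corrections for approximate inference in Gaussian latent variable models," *J. Mach. Learn. Res.*, 2013.

[17] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," arXiv:2208.09550.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[19] A. El Alaoui, A. Montanari, and M. Sellke, "Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization," in *Proc. FOCS*, 2022.

[20] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

[21] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

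[22] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, 1994.

[23] D. Zimmermann, "Logarithmic Sobolev inequalities for mollified compactly supported measures," *J. Funct. Anal.*, 2013.

[24] É. Ricard and Q. Xu, "Khintchine type inequalities for reduced free products and applications," *J. Reine Angew. Math.*, 2006.

[25] Z. Fan, Y. Sun, and Z. Wang, "Principal components in linear mixed models with general bulk," *Ann. Statist.*, 2021. Numbering follows arXiv:1903.09592.

[26] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
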